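# A One-Pass Proof of the Risk Guarantee for Learning from *N*-Tuples with *M* Positive Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In NTMP learning, a classifier is trained from $n$-tuples known to hold exactly $m$ positives, together with an unlabeled pool of known class prior. Zhang, Li, Hua and Yang gave an unbiased risk estimator for this setting and a Rademacher bound on the excess risk of its minimizer. We give a short proof of their guarantee whose only outside ingredient is Hoeffding's lemma for one bounded random variable. A single supermartingale replaces the usual sequence of symmetrization, contraction, concentration and a union bound. The dependence inside a tuple, which the original analysis approximates by independence, is handled by one application of Jensen's inequality. The bound holds at the full instance-level sample size, with explicit constants $C_1=2$ and $C_2=\sqrt2$.

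## 1. Introduction

Counting the positives in a group is often cheaper than locating them. Zhang, Li, Hua and Yang [1] formalize this form of weak supervision as learning from $n$-tuples with $m$ positives (NTMP). Their main result has two parts. If the tuple rate $\alpha=m/n$ differs from the class prior $\pi$, the risk has an unbiased estimator [1, Theorem 4]. The minimizer of that estimator then satisfies a Rademacher bound in which all $nn_T$ instances of the $n_T$ tuples count as samples [1, Theorem 7].

The first part is an algebraic identity, so the work lies in the second. The proof outlined in [1] follows the standard route [2, 3]: symmetrize each sample, remove the loss by the contraction principle [4], apply a concentration inequality [5], and take a union bound. That route is designed for i.i.d. samples. An exact count makes the members of a tuple dependent, and [1] notes that its appendix proofs use independence as an approximation. Completing the argument along these lines would require a further step.

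Can the guarantee be proved with fewer steps instead, in the exact model? We show that it can. The elementary inequality behind the contraction principle can be applied directly to a *centered* loss, so symmetrization is unnecessary. Applying it to one observation after another produces a supermartingale, so the same induction also gives the tail bound.

**Our contributions**

- *One induction for the whole bound.* A three-line replacement inequality (Lemma 3) yields a supermartingale that starts at a Rademacher average and ends above the excess risk.
- *No independence approximation.* A resampling argument (Lemma 4) bounds the starting value by the i.i.d. complexities used in [1].
- *A precise optimality statement.* A two-point example, separate from the proof of the bound, verifies that the rate is optimal (Proposition 5).

Section 2 fixes notation and credits earlier work. Section 3 contains the statements and proofs. Section 4 compares the argument with the standard one.

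## 2. Preliminaries

### 2.1. Supervised Learning

Let $p_+$ and $p_-$ be the class-conditional laws on a feature space $\mathcal X$, and let $\pi\in(0,1)$ be the probability of the positive class. For a nonnegative loss $\ell$, write $\phi(t)=\ell(t,+1)$ and $\psi(t)=\ell(t,-1)$. A scoring function $g:\mathcal X\to\mathbb R$ has risk

$$
\mathcal R(g)=\pi\,\mathbb E_{p_+}\phi(g(x))+(1-\pi)\,\mathbb E_{p_-}\psi(g(x)).
$$

As usual, suprema over function classes are assumed measurable. Jensen's inequality is used only in the form $\sup\mathbb E\le\mathbb E\sup$. The one result we quote is **Hoeffding's lemma** [6]: if $Z$ takes values in an interval of length $2c$, then

$$
\mathbb E e^{\lambda Z}\le \exp\!\big(\lambda\,\mathbb EZ+\lambda^2c^2/2\big)\qquad(\lambda\in\mathbb R). \tag{2.1}
$$

### 2.2. Related Work

**UU learning.** Lu, Niu, Menon and Sugiyama [2] rewrite the risk using two unlabeled samples with different priors. Theorem 1 below is a case of their identity, and we claim no novelty for it. Their excess-risk bound is the closest precursor of Theorem 2. It assumes i.i.d. samples and follows the standard route.

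**Tuples and label proportions.** Huang, Li, Hua and Yang [7] treat general label constraints on tuples. A position-by-position analysis gives them the rate $n_T^{-1/2}$. Their rate $(nn_T)^{-1/2}$ for symmetric constraints comes from applying a standard i.i.d. deviation bound to the flattened sample. Scott and Zhang [8] obtain bounds that count instances when bags are internally independent, and count bags under general dependence. Conditioning on hidden labels, as we do, also appears in their analysis.

**Proof techniques.** The device in Lemma 3 of merging two suprema and dropping an absolute value comes from the elementary proof of the contraction principle; see Meir and Zhang [9] and Maurer [10]. Potentials that combine an observed past with a random Rademacher future, and one-step conditions of the form (3.4), occur in the random-playout method of Rakhlin, Shamir and Sridharan [11]. Pruss [12] and Montgomery-Smith and Pruss [13] compare independent sums with i.i.d. sums from the averaged law, using random indices. Lemma 4 is an expectation version of that comparison, and its Jensen step is the one in Le Cam's Poissonization inequality (see [14]). Our contribution is to combine these ideas into a short, complete proof of the NTMP guarantee.

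*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\alpha=m/n$ | Fraction of positives in a tuple |
| $\Delta=\lvert\pi-\alpha\rvert$ | Gap between the two rates, assumed positive |
| $\tilde p_T=\alpha p_++(1-\alpha)p_-$ | Flattened tuple law |
| $p_U=\pi p_++(1-\pi)p_-$ | Law of an unlabeled point |
| $K=nn_T$ | Number of instances in tuples |
| $N=K+n_U$ | Number of all instances |
| $\sigma,\sigma_1,\sigma_2,\dots$ | Independent uniform signs, independent of the data |

## 3. Unbiased Risk Minimization

### 3.1. Data Generation

The model is that of [1]. Each of $n_T$ independent tuples receives a hidden label vector, uniform among those with exactly $m$ positive entries. Given the labels, its instances are drawn independently from the corresponding class-conditionals. An independent pool contains $n_U$ i.i.d. draws from $p_U$.

List the tuple instances as $X_1,\dots,X_K$ and the pool as $X_{K+1},\dots,X_N$. **From now on, condition on the hidden tuple labels.** Then $X_1,\dots,X_N$ are independent. Exactly $\alpha K$ of the first $K$ are positive, so their laws $\mu_i$ satisfy

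$$
\frac1K\sum_{i\le K}\mu_i=\tilde p_T,\qquad \mu_i=p_U\quad(i>K). \tag{3.1}
$$

Our conclusions are the same for every arrangement of the labels, so they also hold unconditionally.

### 3.2. Unbiased Risk

Define the corrected losses

$$
f_T=\frac{\pi(1-\pi)(\psi-\phi)}{\pi-\alpha},\qquad
f_U=\frac{\pi(1-\alpha)\phi-\alpha(1-\pi)\psi}{\pi-\alpha}.
$$

**Theorem 1 (Unbiased risk; [1, Theorem 4]).** *For every measurable $g$ whose two losses have finite expectation under $p_U$,*

$$
\mathcal R(g)=\mathbb E_{\tilde p_T}f_T(g(x))+\mathbb E_{p_U}f_U(g(x)).
$$

*Proof.* On the right, $p_+$ integrates $\alpha f_T+\pi f_U=\pi\phi$, and $p_-$ integrates $(1-\alpha)f_T+(1-\pi)f_U=(1-\pi)\psi$. ∎

**Empirical estimator.** In this notation, the estimator of [1] is

$$
\widehat{\mathcal R}(g)=\frac1K\sum_{i\le K}f_T(g(X_i))+\frac1{n_U}\sum_{i>K}f_U(g(X_i)).
$$

Theorem 1 and (3.1) give $\mathbb E\widehat{\mathcal R}(g)=\mathcal R(g)$. The sums of the absolute coefficients of $\phi$ and $\psi$ in $f_T$ and $f_U$ are

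$$
w_T=\frac{2\pi(1-\pi)}{\Delta}\le\frac1{2\Delta},\qquad
w_U=\frac{\pi(1-\alpha)+\alpha(1-\pi)}{\Delta}\le\frac1\Delta. \tag{3.2}
$$

### 3.3. Theoretical Analysis

**Complexity measure.** As in [1], the class $\mathcal G$ is uniformly bounded, $\phi$ and $\psi$ are $\rho$-Lipschitz, and $C_\ell>0$ satisfies $0\le\ell(g(x),y)\le C_\ell$ for all $g\in\mathcal G$, $x$ and $y$. For $Z_1,\dots,Z_s$ i.i.d. with law $\mu$, put

$$
\mathfrak R_s^\mu(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1s\sum_{j=1}^s\sigma_jg(Z_j).
$$

**Theorem 2 (Generalization bound; [1, Theorem 7]).** *Let $g^\star$ minimize $\mathcal R$ and let $\hat g$ minimize $\widehat{\mathcal R}$ over $\mathcal G$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal R(\hat g)-\mathcal R(g^\star)\le
\frac{2\rho}{\Delta}\Big(\mathfrak R_{nn_T}^{\tilde p_T}(\mathcal G)+\mathfrak R_{n_U}^{p_U}(\mathcal G)\Big)
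+\frac{C_\ell}{\Delta}\sqrt{2\Big(\frac1{nn_T}+\frac1{n_U}\Big)\log\frac1\delta}. \tag{3.3}
$$

Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, this implies the inequality of [1] with $C_1=2$ and $C_2=\sqrt2$. If $\mathfrak R_s^\mu(\mathcal G)\le C_{\mathcal G}/\sqrt s$, the excess risk is

$$
O_p\Big(\Delta^{-1}\big((nn_T)^{-1/2}+n_U^{-1/2}\big)\Big),
$$

and the learner is consistent as $n_T,n_U\to\infty$.

The proof uses two lemmas. All suprema are over $\mathcal G$.

**Lemma 3 (Replacing one observation).** *Let $A:\mathcal G\to\mathbb R$ be bounded, let $f$ be $L$-Lipschitz, and let $X$ be a random point of $\mathcal X$ independent of $\sigma$. Then*

$$
\mathbb E\sup_g\big[A(g)+\mathbb Ef(g(X))-f(g(X))\big]\le\mathbb E\sup_g\big[A(g)+2L\sigma g(X)\big]. \tag{3.4}
$$

*Proof.* Give half of $A$ to each of the other two terms and maximize separately. The left side is at most

$$
\begin{aligned}
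&\sup_g\big[\tfrac12A(g)+\mathbb Ef(g(X))\big]+\mathbb E\sup_h\big[\tfrac12A(h)-f(h(X))\big]\\
&\quad\le\mathbb E\sup_{g,h}\big[\tfrac12A(g)+\tfrac12A(h)+f(g(X))-f(h(X))\big]\\
&\quad\le\mathbb E\sup_{g,h}\big[\tfrac12A(g)+\tfrac12A(h)+Lg(X)-Lh(X)\big].
\end{aligned}
$$

The first inequality is Jensen's. The second uses the Lipschitz bound $L|g(X)-h(X)|$, whose absolute value can be dropped by exchanging $g$ and $h$. The last line is the right side of (3.4) with the average over $\sigma=\pm1$ written out. ∎

**Lemma 4 (Resampling the tuple instances).** *Under (3.1),*

$$
\mathbb E\sup_g\frac1K\sum_{i\le K}\sigma_ig(X_i)\le2\,\mathfrak R_K^{\tilde p_T}(\mathcal G).
$$

*Proof.* Draw $I_1,\dots,I_K$ uniformly from $\{1,\dots,K\}$, independently of each other and of everything else. If $I_j=i$ is the first occurrence of the index $i$, set $(\tau_j,Z_j)=(\sigma_i,X_i)$. If it is a repeat, let $(\tau_j,Z_j)$ be a fresh independent copy of $(\sigma_i,X_i)$.

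Given the indices, these pairs are independent, and the $j$-th consists of a uniform sign and an independent draw from $\mu_{I_j}$. Averaging over the i.i.d. indices shows that the $Z_j$ are i.i.d. from $\tilde p_T$, with independent uniform signs $\tau_j$.

Each fresh term $\tau_jg(Z_j)$ has mean zero, and each index occurs with probability $q=1-(1-1/K)^K\ge1-1/e>1/2$. Hence

$$
\mathbb E\Big[\sum_{j\le K}\tau_jg(Z_j)\,\Big|\,(\sigma_i,X_i)_{i\le K}\Big]=q\sum_{i\le K}\sigma_ig(X_i).
$$

Take the supremum over $g$, apply Jensen's inequality, take expectations, and divide by $qK$. ∎

*Proof of Theorem 2.* Set $(f_i,a_i)=(f_T/K,\,w_T/K)$ for $i\le K$, and $(f_i,a_i)=(f_U/n_U,\,w_U/n_U)$ for $i>K$. Then $f_i$ is $\rho a_i$-Lipschitz, and $f_i(g(x))$ stays in an interval of length $C_\ell a_i$. Put

$$
\xi_i(g)=\mathbb Ef_i(g(X_i))-f_i(g(X_i)),
$$

so that $\sum_i\xi_i=\mathcal R-\widehat{\mathcal R}$ by unbiasedness. For $0\le k\le N$, define

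$$
W_k=\sup_g\Big[\sum_{i\le k}\big(\xi_i(g)-\xi_i(g^\star)\big)+2\rho\sum_{i>k}a_i\sigma_ig(X_i)\Big],
\qquad V_k=\mathbb E[W_k\mid X_1,\dots,X_k].
$$

*The two ends.* Taking $g=\hat g$ and using $\widehat{\mathcal R}(\hat g)\le\widehat{\mathcal R}(g^\star)$ gives $V_N\ge\mathcal R(\hat g)-\mathcal R(g^\star)$. At the other end, split the supremum between the two samples. Lemma 4 and (3.2) give

$$
V_0\le2\rho\Big(2w_T\,\mathfrak R_K^{\tilde p_T}(\mathcal G)+w_U\,\mathfrak R_{n_U}^{p_U}(\mathcal G)\Big)
\le\frac{2\rho}\Delta\Big(\mathfrak R_K^{\tilde p_T}(\mathcal G)+\mathfrak R_{n_U}^{p_U}(\mathcal G)\Big). \tag{3.5}
$$

*One step.* The terms with $i\ne k$ are the same in $W_k$ and $W_{k-1}$. Call their sum $A(g)$, so that

$$
W_k=\sup_g\big[A(g)+\xi_k(g)\big]-\xi_k(g^\star),\qquad
W_{k-1}=\sup_g\big[A(g)+2\rho a_k\sigma_kg(X_k)\big].
$$

Fix all variables except $(X_k,\sigma_k)$, and apply Lemma 3 together with $\mathbb E\xi_k(g^\star)=0$. Averaging over the variables with $i>k$ then gives

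$$
\mathbb E[V_k\mid X_1,\dots,X_{k-1}]\le V_{k-1}.
$$

Changing $X_k$ alone moves $W_k$ by at most $2C_\ell a_k$. By independence, the same is true of $V_k$. Thus (2.1) yields, for $\lambda>0$,

$$
\mathbb E\big[e^{\lambda V_k}\mid X_1,\dots,X_{k-1}\big]\le\exp\!\big(\lambda V_{k-1}+\lambda^2C_\ell^2a_k^2/2\big).
$$

*Iteration.* It follows that $\mathbb Ee^{\lambda(V_N-V_0)}\le e^{\lambda^2v/2}$, where

$$
v=C_\ell^2\sum_{k=1}^Na_k^2\le\frac{C_\ell^2}{\Delta^2}\Big(\frac1K+\frac1{n_U}\Big).
$$

Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)/v}$ shows that $V_N\le V_0+\sqrt{2v\log(1/\delta)}$ with probability at least $1-\delta$. Together with (3.5), this proves (3.3). ∎

**Remarks.**

(i) The factor 2 in Lemma 4 cannot be replaced by 1, so the flattened sample cannot simply be treated as i.i.d. Take one tuple with $(n,m)=(2,1)$, let $p_+$ and $p_-$ be point masses at $1$ and $0$, and let $\mathcal G=\{x\mapsto\pm x\}$. The left side of Lemma 4 is $1/2$, whereas $\mathfrak R_2^{\tilde p_T}(\mathcal G)=3/8$.

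(ii) Only independence and (3.1) were used. The proof therefore covers any placement of the positives within tuples. It also covers varying sizes $n_t$ and counts $m_t$, with all tuple instances weighted equally, $K=\sum_tn_t$ and $\alpha=\sum_tm_t/K\ne\pi$.

### 3.4. Optimality of the Rate

Theorem 7 of [1] also describes its rate as the optimal $N^{-1/2}$. Theorem 2 gives this rate when $K$ and $n_U$ are comparable. The following standard two-point argument shows that it cannot be improved.

**Proposition 5 (Lower bound).** *Let $\mathcal X=\{\pm1\}$, $\mathcal G=\{x\mapsto\pm x\}$ and $\ell(t,y)=\frac12\max\{0,1-yt\}$, so that $\mathfrak R_s^\mu(\mathcal G)\le1/\sqrt s$. For every learner with values in $\mathcal G$, there are class-conditionals under which its excess risk is at least $\pi(1-\pi)/\sqrt K$ with probability at least $1/4$.*

*Proof.* Put $\varepsilon=1/(2\sqrt K)$. For $\theta=\pm1$, take

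$$
p_+(x)=\tfrac12\big(1+\theta(1-\pi)\varepsilon x\big),\qquad p_-(x)=\tfrac12\big(1-\theta\pi\varepsilon x\big).
$$

The functions $x\mapsto\pm\theta x$ have risks $\frac12\mp\pi(1-\pi)\varepsilon$, so choosing the wrong one costs $\pi(1-\pi)/\sqrt K$.

Given the tuple labels, let $P$ and $Q$ be the product laws of the data for the two values of $\theta$. Their affinity $B=\sum\sqrt{PQ}$ factorizes over coordinates. The pool is uniform for both values of $\theta$, and each tuple instance contributes a factor of at least $\sqrt{1-\varepsilon^2}$. Therefore $B^2\ge1-K\varepsilon^2=3/4$. By Cauchy–Schwarz,

$$
\tfrac12\sum|P-Q|\le\tfrac12\sqrt{(2-2B)(2+2B)}\le\tfrac12.
$$

The learner's two error probabilities thus sum to at least $1/2$. This remains true after averaging over the labels, so one of them is at least $1/4$. ∎

Since $K\le N$, no learner beats $N^{-1/2}$ in general. The lower bound does not involve $n_U$, so some balance between the two samples is needed to state the rate in terms of $N$ alone.

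## 4. Conclusion

The NTMP guarantee follows from one replacement inequality, one resampling step and Hoeffding's lemma. Table 2 compares this argument with the standard route, as carried out for i.i.d. samples in [2] and outlined in the main text of [1]. The appendix of [1] was not available to us.

*Table 2. Ingredients of the two proofs.*

| Task | Standard route | This proof |
|---|---|---|
| Introduce random signs | Ghost sample and symmetrization | No separate step |
| Remove the loss | One-coordinate inequality, then an induction | One-coordinate inequality (Lemma 3) |
| Obtain a tail bound | Hoeffding's lemma and a second induction | Hoeffding's lemma and the only induction |
| Combine deviations | Union bound over several events | Not needed |
| Handle exact counts | Requires an additional argument | One Jensen step (Lemma 4) |

**Limitations and future work.** (i) The proof relies on the model's assumption that instances are independent given their labels. (ii) Proposition 5 concerns the dependence on sample size and does not show that the factor $\Delta^{-1}$ is necessary. (iii) The clamped objectives and the misspecification results of [1] are separate from its main theorem and are not treated here.
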